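# On the Kernel PCA Coefficients of the Relevant Information: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Braun, Buhmann and Müller (2008) that the kernel PCA coefficients of a representable function scale with the eigenvalues of the kernel matrix, up to truncation errors. One application of the eigenvalue equation replaces the double expansion and the sin-theta theorem of the original proof, and yields a smaller bound. The printed statement needs a correction in one constant, the sup-norm bound $F$: we show that it is false for $F=\|g\|_\infty$. We prove it for $F=K\|h\|$, the sup-norm bound derived in the same paper, with all other constants unchanged and simultaneously over all truncation levels. For a fixed level, any bound on the truncated part of the function may be used.

**Keywords:** kernel methods, kernel PCA, relevant dimension, eigenvectors of the kernel matrix

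## 1. Introduction

Kernel methods fit linear functions in a feature space whose dimension may be infinite. Nevertheless, the noise-free part of the labels is often described well by a few leading eigenvectors of the kernel matrix. Braun et al. (2008, Theorem 1) explained this observation by a finite sample bound. If the target function lies in the range of the kernel's integral operator, then its scalar product with an eigenvector is at most a multiple of the eigenvalue, plus errors caused by truncating the kernel and the function to $r$ terms.

However, the known proof takes a detour. It expands the truncated function both in the eigenfunctions of the operator and in the eigenvectors of the truncated kernel matrix. It then bounds the angle between each of these eigenvectors and the given one by a sin-theta theorem, and sums the resulting $r^2$ terms. We show that none of these angles is needed.

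A kernel with only $r$ terms illustrates the idea. In this case the normalized sample vector of the target function equals $\mathbf Kw$, where $\mathbf K$ is the kernel matrix and $w$ is an explicit vector. For an eigenpair $(l_i,u_i)$ of $\mathbf K$ we have $u_i^\top\mathbf Kw=l_i\,u_i^\top w$, which is the desired scaling. For a general kernel the same computation applies to the truncated matrix, and produces one more term.

One point of the statement requires care. The original proof uses a constant $F$ as a bound on the part of the function removed by truncation, whereas the statement defines $F$ as the sup-norm of the function itself. Moreover, the proof treats one truncation level at a time, whereas the statement minimizes over the level after seeing the sample. Read literally, the statement is false. It becomes true, including the minimum, if $F$ is the common bound on both functions which Braun et al. (2008, Section B.2) derive for this purpose.

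Our contributions are the following: (1) We prove the theorem from the eigenvalue equation and the inequalities of Cauchy–Schwarz and Markov. The complete proof is in Appendix A.2. (2) The same argument removes three factors which can grow with $r$, and bounds the whole projection error at once (Appendix A.3). (3) Two examples show that the correction to $F$ is necessary (Appendix B).

## 2. Preliminaries

We use the setting and notation of Braun et al. (2008). The points $X_1,\dots,X_n$ are drawn i.i.d. from a distribution $P$ on $\mathcal X$. The sample vector of a function $f$ is $f(\mathbf X)=(f(X_1),\dots,f(X_n))^\top$. Unmarked norms are the $L^2(P)$ norm for functions, the Euclidean norm for vectors, and the operator norm for matrices.

The kernel has a pointwise expansion, finite or infinite,
$$k(x,y)=\sum_j\lambda_j\psi_j(x)\psi_j(y),\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,$$
where the $\psi_j$ are orthonormal in $L^2(P)$. The kernel matrix $\mathbf K$ has entries $k(X_s,X_t)/n$, eigenvalues $l_1\ge\dots\ge l_n\ge 0$, and orthonormal eigenvectors $u_1,\dots,u_n$. We write $\pi_d$ for the orthogonal projection onto the span of $u_1,\dots,u_d$.

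The relevant information is the function $g(x)=\mathbb E(Y\mid X=x)$. It is assumed to be the image of some $h=\sum_j\alpha_j\psi_j\in L^2(P)$ under the integral operator of $k$, so that
$$g=\sum_j\lambda_j\alpha_j\psi_j .$$
A tilde denotes truncation to the first $r$ terms, as listed in Table 1.

| Symbol | Meaning |
|---|---|
| $\tilde\alpha=(\alpha_1,\dots,\alpha_r)^\top$ | leading coefficients of $h$ |
| $\tilde\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ | leading eigenvalues of the operator |
| $\tilde\Psi=(\psi_j(X_s)/\sqrt n)_{s\le n,\,j\le r}$ | sampled eigenfunctions, an $n\times r$ matrix |
| $\tilde\Psi^+$ | pseudo-inverse of $\tilde\Psi$ |
| $\tilde{\mathbf K}=\tilde\Psi\tilde\Lambda\tilde\Psi^\top$ | truncated kernel matrix, with eigenvalues $\tilde l_1\ge\tilde l_2\ge\cdots$ |
| $\tilde{\mathbf E}=\mathbf K-\tilde{\mathbf K}$ | remainder of the kernel matrix |
| $\tilde g=\sum_{j\le r}\lambda_j\alpha_j\psi_j$ | truncated function, with $\tilde g(\mathbf X)/\sqrt n=\tilde\Psi\tilde\Lambda\tilde\alpha$ |

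Table 1: Objects which depend on the truncation level $r$.

## 3. The Relevant Information and the Eigenvalue Equation

The theorem has the form
$$\tfrac1{\sqrt n}|u_i^\top g(\mathbf X)|\le\min_r\big[l_ic_iD(r,n)+E(r,n)+T(r,n)\big],$$
where $c_i$ counts the leading $r$ eigenvalues of $\tilde{\mathbf K}$ within a factor two of $l_i$. The first two terms account for $\tilde g$, and the third for $g-\tilde g$. We describe the two parts here and give the exact statement and proof in Appendix A.

### 3.1 The Truncated Function

The sample vector of $\tilde g$ lies in the range of $\tilde{\mathbf K}$. Its scalar product with $u_i$ is therefore controlled by the length of the single vector
$$\tilde{\mathbf K}u_i=l_iu_i-\tilde{\mathbf E}u_i. \tag{1}$$
This length is at most $l_i+\|\tilde{\mathbf E}\|$, which settles the case $c_i\ge1$. If $c_i=0$, subtracting $l_i$ shrinks no eigenvalue of $\tilde{\mathbf K}$ by more than a factor two in absolute value. The term $l_iu_i$ can then be moved to the left-hand side of (1).

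### 3.2 The Remainder

For a fixed $r$, the empirical norm of $g-\tilde g$ is controlled by Chebyshev's inequality. To treat all $r$ together, we use that every squared empirical norm in question is a quadratic form in the same matrix, the empirical second moment matrix of the features. Applying the second moment bound to this matrix gives one event which serves all levels.

## 4. Discussion

We compare the argument with earlier work and then comment on the assumptions.

### 4.1 Connections to Earlier Work

The closest work is Braun et al. (2008), which builds on Braun (2005, 2006) and a conference version (Braun et al., 2007). We keep from it the decomposition $g=\tilde g+(g-\tilde g)$, the identity $\tilde\Psi^+\tilde{\mathbf K}=\tilde\Lambda\tilde\Psi^\top$, the inequality $t\le2|t-l_i|$ for $t\notin[l_i/2,2l_i]$, and the Chebyshev step for fixed $r$. There, the identity is applied to each eigenvector of $\tilde{\mathbf K}$, and the results are transferred to $u_i$ by perturbation theory. The simplification consists in applying it to $u_i$ itself.

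The remaining tools are classical. Truncation of the kernel expansion was used by Koltchinskii and Giné (2000). Residual identities such as (1) also underlie the theorems of Davis and Kahan (1970). Hilbert–Schmidt bounds for empirical covariance operators are standard (see, for example, Zwald and Blanchard, 2006), and Rosasco et al. (2010) used them to simplify other proofs on spectral approximation. The last step in (5) below is the interpolation inequality of regularization theory (Engl et al., 1996).

Later studies of the alignment between targets and eigenvectors address other questions. Amini et al. (2022) and Liu et al. (2026) consider the error of kernel ridge regression, and Bae and Polonik (2026) expand eigenprojections under a spectral gap condition. We are not aware of another proof of the theorem considered here.

### 4.2 The Role of Eigenvalue Decay

The original term $E(r,n)$ contains the factor $r\|\tilde\alpha\|_1$, which is $O(r^{3/2})$. To compensate for it, Braun et al. (2008) assume $\lambda_j=O(j^{-5/2-\varepsilon})$. Our argument gives $\|\tilde\alpha\|\le\|h\|$ in its place. The additive terms then vanish, as first $n$ and then $r$ tend to infinity, for every bounded kernel (Appendix A.3).

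## 5. Conclusion

The scaling of the kernel PCA coefficients with the eigenvalues follows directly from the eigenvalue equation of the kernel matrix. Probability enters only through one second moment bound for the remainder of the function. With the constant $F$ corrected, the truncation level may be chosen after seeing the sample.

## Appendix A. Proof of the Main Theorem

We list the assumptions, state and prove the theorem, and then record the sharper bound contained in the proof.

### A.1 Assumptions

**(A1)** The kernel is bounded: $K=\sup_{x,y}|k(x,y)|<\infty$.

**(A2)** Only levels $1\le r\le n$ for which $\tilde\Psi^\top\tilde\Psi$ is invertible are considered. We call them *admissible* for the sample. A minimum over no levels is $+\infty$.

These are the first two assumptions of Braun et al. (2008). Their third one, on eigenvalue decay, is not needed.

By (A1), $\sum_j\lambda_j\psi_j(x)^2\le K$, and integration gives $\sum_j\lambda_j\le K$. By Cauchy–Schwarz,
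$$\sum_j|\lambda_j\alpha_j\psi_j(x)|\le\sqrt{\lambda_1K}\,\|h\|\le K\|h\|. \tag{2}$$
Thus the series for $g$ converges absolutely and boundedly, and $K\|h\|$ bounds both $|g|$ and $|g-\tilde g|$.

### A.2 The Main Result

The bound is built from the following quantities:

- $c_i=|\{1\le j\le r: l_i/2\le\tilde l_j\le2l_i\}|$,
- $\tilde a=\|\tilde\alpha\|_1$,
- $\tilde T=\|g-\tilde g\|=(\sum_{j>r}\lambda_j^2\alpha_j^2)^{1/2}$,
- a sup-norm bound $F$, specified in the theorem.

**Theorem 1** *Assume (A1), let $0<\delta<1$, and put*
$$D(r,n)=2\tilde a\|\tilde\Psi^+\|,\qquad E(r,n)=2r\tilde a\|\tilde\Psi^+\|\|\tilde{\mathbf E}\|,\qquad T(r,n)=\tilde T+\sqrt{F\tilde T}\,(n\delta)^{-1/4}.$$

*(a) Let $F=K\|h\|$. With probability larger than $1-\delta$, for all $1\le i\le n$,*
$$\frac1{\sqrt n}|u_i^\top g(\mathbf X)|\le\min_{r\text{ admissible}}\big[l_ic_iD(r,n)+E(r,n)+T(r,n)\big].$$

*(b) Fix $r$ and let $F\ge\|g-\tilde g\|_\infty$. With probability larger than $1-\delta$, if $r$ is admissible, then the same bound holds for all $i$ with this $r$ in place of the minimum.*

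*In both parts, the inequality is strict unless its right-hand side is zero.*

Part (a) is the statement of Braun et al. (2008) with $F$ corrected. Part (b) is what their argument establishes. It allows $F=\|g\|_\infty$ whenever $\|g-\tilde g\|_\infty\le\|g\|_\infty$, as that argument tacitly assumes. The exception to strictness cannot be avoided, as $h=0$ shows.

**Proof** Since $\|u_i\|=1$,
$$\frac1{\sqrt n}|u_i^\top g(\mathbf X)|\le\frac1{\sqrt n}|u_i^\top\tilde g(\mathbf X)|+\frac1{\sqrt n}\|g(\mathbf X)-\tilde g(\mathbf X)\|=:\mathrm{(I)}+\mathrm{(II)}.$$

*The term (I).* For admissible $r$ we have $\tilde\Psi^+\tilde\Psi=\mathbf I$. Hence, for every $u\in\mathbb R^n$,
$$\frac1{\sqrt n}u^\top\tilde g(\mathbf X)=\tilde\alpha^\top\tilde\Lambda\tilde\Psi^\top u=\tilde\alpha^\top\tilde\Psi^+\tilde{\mathbf K}u. \tag{3}$$
In particular, $\mathrm{(I)}\le\tilde a\|\tilde\Psi^+\|\|\tilde{\mathbf K}u_i\|$.

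If $c_i\ge1$, we use $\|\tilde{\mathbf K}u_i\|\le l_i+\|\tilde{\mathbf E}\|$, which follows from (1). If $c_i=0$, every non-zero eigenvalue $t$ of $\tilde{\mathbf K}$ lies outside $[l_i/2,2l_i]$ and so satisfies $t<2|t-l_i|$. Since $\tilde{\mathbf K}$ is symmetric, this and (1) give
$$\|\tilde{\mathbf K}u_i\|\le2\|(\tilde{\mathbf K}-l_i\mathbf I)u_i\|=2\|\tilde{\mathbf E}u_i\|\le2\|\tilde{\mathbf E}\|.$$
In both cases, $\mathrm{(I)}\le l_ic_iD(r,n)+E(r,n)$.

*The term (II).* Since $\sqrt{x+y}\le\sqrt x+\sqrt y$, the bound $\mathrm{(II)}\le T(r,n)$ follows from
$$\mathrm{(II)}^2-\tilde T^2\le F\tilde T/\sqrt{n\delta}. \tag{4}$$
In part (b), this is Chebyshev's inequality, because $\mathrm{(II)}^2$ is an average of $n$ independent variables with mean $\tilde T^2$ and variance at most $F^2\tilde T^2$.

For part (a), put $\phi_j=\sqrt{\lambda_j}\psi_j$ and
$$\Delta_{jm}=\frac1n\sum_{s=1}^n\phi_j(X_s)\phi_m(X_s)-\mathbb E[\phi_j\phi_m],\qquad Z=\sum_{j,m}\Delta_{jm}^2 .$$
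Then $\mathbb EZ\le\frac1n\sum_{j,m}\mathbb E[\phi_j^2\phi_m^2]=\frac1n\mathbb E[k(X,X)^2]\le K^2/n$. By Markov's inequality, $\sqrt Z\le K/\sqrt{n\delta}$ with probability larger than $1-\delta$. Now expand the square in $\mathrm{(II)}^2$, which (2) permits, and apply Cauchy–Schwarz twice. For every $r$,
$$\mathrm{(II)}^2-\tilde T^2=\sum_{j,m>r}\sqrt{\lambda_j\lambda_m}\,\alpha_j\alpha_m\Delta_{jm}\le\sqrt Z\sum_{j>r}\lambda_j\alpha_j^2\le\sqrt Z\,\|h\|\,\tilde T. \tag{5}$$
Thus (4) holds for all $r$ on one event, and both bounds are proved.

*Strictness.* The probabilities exceed $1-\delta$ because any $W\ge0$ with $\mathbb EW\le b$ satisfies $\Pr(W>b/\delta)<\delta$. If $\tilde T>0$, then $F>0$ and the square root step is strict. If $\mathrm{(I)}>0$, then $\tilde{\mathbf K}u_i\ne0$ and the bound on (I) is strict: for $c_i\ge1$ a factor two is left over, and for $c_i=0$ we used $t<2|t-l_i|$. Hence each of the two bounds is strict unless its right-hand side is zero. ■

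### A.3 The Projection Error

The proof did not need the factors $c_i$ and $r$, the $\ell^1$-norm in $\tilde a$, or, in its first case, that $u_i$ is a single eigenvector.

**Corollary 2** *On the event of Theorem 1(a), for all admissible $r$ and all $0\le d<n$,*
$$\frac1{\sqrt n}\|g(\mathbf X)-\pi_dg(\mathbf X)\|\le\|\tilde\alpha\|\,\|\tilde\Psi^+\|\big(l_{d+1}+\|\tilde{\mathbf E}\|\big)+T(r,n).$$

**Proof** The left-hand side is the maximum of $u^\top g(\mathbf X)/\sqrt n$ over unit vectors $u$ in the span of $u_{d+1},\dots,u_n$. Such vectors satisfy $\|\tilde{\mathbf K}u\|\le\|\mathbf Ku\|+\|\tilde{\mathbf E}\|\le l_{d+1}+\|\tilde{\mathbf E}\|$. Apply (3) and (4). ■

The matrix $\tilde{\mathbf E}$ is positive semi-definite, so $\|\tilde{\mathbf E}\|\le\operatorname{tr}\tilde{\mathbf E}$. For fixed $r$, the law of large numbers gives $\operatorname{tr}\tilde{\mathbf E}\to\sum_{j>r}\lambda_j$ and $\tilde\Psi^\top\tilde\Psi\to\mathbf I$ almost surely. The additive terms in Corollary 2 therefore have upper limit at most $\|h\|\sum_{j>r}\lambda_j+\tilde T$. This tends to zero as $r\to\infty$ under (A1) alone.

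## Appendix B. Two Examples Concerning the Constant $F$

The examples in this section are not used in the proof. They show that Theorem 1 cannot be strengthened to the literal printed statement. Both kernels are bounded and have finite rank, so they satisfy any decay assumption.

### B.1 The Sup-Norm of $g$ Is Not Sufficient

**Proposition 3** *Let $0<\delta<1/4$ and $\gamma\ge1$. There are $n,P,k,g$ such that $r=1$ is always admissible and the bound for $r=1$, $i=2$, with $F=\gamma\|g\|_\infty$, fails with probability larger than $\delta$.*

**Proof** Take an integer $m\ge2$, and let $n=m^2+1$, $\mathcal X=\{0,1\}$, and $P(\{1\})=p=2\delta/n$. Define $f(0)=1$ and $f(1)=m$. Put $\psi_1=f/\|f\|$, and let $\psi_2$ complete an orthonormal basis. Let $\lambda_1=1$, $\lambda_2=\varepsilon\in(0,1)$, and $g\equiv1$.

For $r=1$, the quantities $\tilde a$, $\tilde\Psi$, $\tilde{\mathbf K}$ and $\tilde T$ do not depend on $\varepsilon$. Since $\tilde g$ is the projection of $g$ onto the span of $f$,
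$$\tilde T\le\|g-f\|=(m-1)\sqrt p\le\sqrt{2\delta},\qquad\text{so}\qquad T(1,n)\le\sqrt{2\delta}+\sqrt\gamma\,(2/n)^{1/4}.$$

With probability $np(1-p)^{n-1}\ge2\delta(1-2\delta)>\delta$, exactly one observation equals $1$. After reordering, $f(\mathbf X)=(m,1,\dots,1)^\top$. Let $\varepsilon\to0$. Then $\tilde{\mathbf E}\to0$ and $l_2\to0$, while $\tilde l_1>0$ is fixed. Hence $E(1,n)\to0$, and eventually $c_2=0$.

The vectors $u_1,u_2$ span the plane of vectors $(x,y,\dots,y)^\top$, and $u_1$ tends to the direction of $f(\mathbf X)$. Up to sign, $u_2$ therefore tends to $(-m,1,\dots,1)^\top/(m\sqrt2)$, and
$$\frac1{\sqrt n}|u_2^\top g(\mathbf X)|\to\frac{m-1}{\sqrt{2(m^2+1)}} .$$
As $m\to\infty$, this value tends to $1/\sqrt2$, while the bound on $T(1,n)$ tends to $\sqrt{2\delta}<1/\sqrt2$. Choose first $m$ large and then $\varepsilon$ small. ■

### B.2 The Two Parts Cannot Be Merged

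**Proposition 4** *The conclusion of Theorem 1(a) can fail for $F=\|g\|_\infty$ even if $\|g-\tilde g\|_\infty\le\|g\|_\infty$ for every $r$.*

**Proof** For small $p>0$, let $n=10$ and $\delta=45p$. Give the points of $\mathcal X=\{1,2,3,4\}$ the probabilities $(q,q,3p,2p)$, where $q=(1-5p)/2$. Writing functions as lists of values, let $\psi_1,\psi_2,\psi_3$ be the normalizations of
$$(1,0,0,0),\qquad(0,p,1,0),\qquad(0,0,0,1),$$
with eigenvalues $1,\varepsilon,\varepsilon^2$. Let $g=(0,p,1,1/\sqrt2)$. Then $F=\|g\|_\infty=1$ bounds every remainder.

We have $\tilde T^2=4p+qp^2$ for $r=1$, and $\tilde T^2=p$ for $r=2$. As $p\to0$,
$$T(1,n)\to(4/450)^{1/4}<1/\sqrt{10},\qquad T(2,n)\to(1/450)^{1/4}<1/\sqrt{20}.$$
Consider the event that the sample contains both $1$ and $2$, and exactly one observation from $\{3,4\}$. Its probability is $50p(1-5p)^9(1-2^{-8})$. Fix $p$ so small that this exceeds $\delta$, and that $T(1,n)<1/\sqrt{10}$ and $T(2,n)<1/\sqrt{20}$.

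On this event, $r=1$ and $r=2$ are admissible. The vectors $\psi_j(\mathbf X)$ have disjoint supports. The non-zero ones are thus eigenvectors of $\mathbf K$, and for small $\varepsilon$ their eigenvalues decrease with $j$. There are two cases.

If the rare observation is $3$, then $u_2$ is parallel to $g(\mathbf X)$, so $|u_2^\top g(\mathbf X)|/\sqrt n\ge1/\sqrt{10}$. Since $\alpha_1=0$, the bound for $r=1$ equals $T(1,n)$, and it fails.

If the rare observation is $4$, then $|u_3^\top g(\mathbf X)|/\sqrt n=1/\sqrt{20}$. For $r=2$ we have $l_3=\|\tilde{\mathbf E}\|=O(\varepsilon^2)$ and $\tilde a=O(1/\varepsilon)$, while $\tilde l_2$ is a positive multiple of $\varepsilon$. Hence $E(2,n)=O(\varepsilon)$ and eventually $c_3=0$, so the bound for $r=2$ fails for small $\varepsilon$.

There are finitely many samples, so one $\varepsilon$ serves for all of them. ■
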